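\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IB}{\mathbb{B}}
\newcommand{\dd}{{\rm d}}
\numberwithin{equation}{section}

\title[Optimal rates of the inexact descent algorithm]{Optimal convergence rates of the inexact descent algorithm for locally quasi-convex multiobjective optimization on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wang, Wang and Li proved that the inexact descent algorithm for multiobjective optimization on a complete Riemannian manifold converges if it has a critical cluster point around which the objective is quasi-convex. We show that the same hypotheses force $\sum_k t_k\|v(p_k)\|^{3/2}<\infty$, where $t_k$ is the step size and $v(p_k)$ is the steepest descent direction. If the Jacobian is H\"older continuous of order $\nu<1$ near the cluster point, the exponent drops to $(3-\nu)/2$. For step sizes bounded away from zero, this improves the stationarity rate from $o(k^{-1/2})$ to $o(k^{-2/3})$ and $o(k^{-2/(3-\nu)})$, respectively. No curvature bound or Kurdyka--{\L}ojasiewicz condition is used, and the directions need only be approximately s-compatible. Examples show that the exponent is optimal for every $\nu\in[0,1)$, even for the exact gradient method with unit steps in Euclidean spaces.
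\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be a complete Riemannian manifold and let $F=(f_1,\dots,f_n):M\to\IR^n$ be continuously differentiable. We consider the multiobjective problem
\begin{equation}\label{MP}
\min_{p\in M}F(p).
\end{equation}
Descent methods treat \eqref{MP} without fixing weights for the objectives. The basic one is the steepest descent algorithm of Fliege and Svaiter \cite{FS}; see also \cite{DS}. Its direction $v(p)$ vanishes exactly at the Pareto critical points, and $\|v(p)\|$ is the usual measure of stationarity.

For one quasi-convex function on $\IR^m$, convergence of the whole sequence goes back to Kiwiel and Murty \cite{KM}. For \eqref{MP} it was obtained in \cite{BFO,BCS} under nonnegative curvature, and in \cite{FLP} under a lower curvature bound. Extending the scalar analysis of \cite{WWLY}, Wang, Wang and Li \cite[Theorem 5.1(i)]{WWL} showed that on any complete manifold the inexact descent algorithm, with general step sizes and s-compatible directions, converges under the following assumption:
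\begin{itemize}
\item[{\bf(H)}] $F$ is quasi-convex around a Pareto critical cluster point of the iterates $\{p_k\}$.
\end{itemize}
This statement contains no rate. The linear rate in \cite[Theorem 5.1(ii)]{WWL} rests on a Kurdyka--{\L}ojasiewicz-like inequality, which (H) does not imply.

As far as we know, the only published estimates of $\|v(p_k)\|$ that apply under (H) are those which ignore quasi-convexity. They come from $\sum_k t_k\|v(p_k)\|^2<\infty$ and give the order $k^{-1/2}$ when $\inf_kt_k>0$; see \cite{FVV,FLP}, and \cite{Ya} for H\"older gradients. Faster rates \cite{FVV,FLP} and finite length \cite{BD} are known for convex objectives with Lipschitz gradients. The rates for quasi-convex functions in \cite{Ki,HLY} concern a different algorithm, the normalized subgradient method.

Our purpose is to find the rate that local quasi-convexity yields by itself. Suppose that the Jacobian is H\"older continuous of order $\nu\in[0,1)$ around the cluster point; for $\nu=0$ this is no restriction. There are two groups of results.

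The first is the estimate
\begin{equation}\label{main}
\sum_{k}t_k\|v(p_k)\|^{(3-\nu)/2}<\infty,
\end{equation}
in a local and a global form (Theorems \ref{local} and \ref{global}). For $\inf_kt_k>0$ it gives
$$\min_{j\le k}\|v(p_j)\|=o\big(k^{-2/(3-\nu)}\big).$$
The case $\nu=0$ strengthens \cite[Theorem 5.1(i)]{WWL} under its own hypotheses. The proof also weakens those hypotheses: the cluster point need not be critical, and the directions may deviate from s-compatibility.

The second group shows that \eqref{main} is optimal. For $\nu=0$, every positive nonincreasing sequence in $\ell^{3/2}$ occurs, up to a factor $4$, as the sequence of gradient norms of the unit-step gradient method in the plane (Theorem \ref{ex0}). For $0<\nu<1$, every smaller exponent fails in some finite dimension (Theorem \ref{exnu}). We do not treat the endpoint $\nu=1$, and we leave \cite[Theorem 5.1(ii)]{WWL} as it is.

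The main difficulty is that the iterates may zigzag along a path of infinite length. We group them into blocks whose endpoints are almost self-contracted, and choose the blocks by a stopping-time argument. Three ingredients are adapted from earlier work: the local quasi-Fej\'er analysis of \cite{WWLY,WWL}, the supporting hyperplane estimate used for subgradient methods \cite{Ne,Ki}, and the proof that self-contracted curves are rectifiable \cite{MP,DDDL,DDDR,DDD}.

Section 2 fixes notation and states the algorithm. The local and global rates are proved in Sections 3 and 4, and their optimality in Section 5.

\section{Preliminaries and inexact descent algorithm}

\subsection{Notation on Riemannian manifolds}

Throughout, $M$ is smooth, connected, complete and of dimension $m$; see \cite{Sa} for background. We write $\dd$ for the distance, $\IB(p,r)$ for the closed ball, and $|\cdot|$ for a Euclidean norm. For nearby points, $P_{p,q}$ is the parallel transport from $q$ to $p$ along the minimal geodesic.

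Given $\bar p\in M$, all sufficiently small $r>0$ have the following properties.
\begin{itemize}
\item[(G1)] $\IB(\bar p,4r)$ is strongly convex, and $\exp_p$ is $2$-Lipschitz on $\{\|u\|\le3r\}$ for each $p\in\IB(\bar p,r)$.
\item[(G2)] For $p,q\in\IB(\bar p,r)$ and $v\in T_pM$ with $\|v\|\le r$,
$$\dd^2(\exp_pv,q)\le\dd^2(p,q)-2\langle v,\exp_p^{-1}q\rangle+2\|v\|^2.$$
\item[(G3)] In normal coordinates on $\IB(\bar p,r)$, the functions $x\mapsto\dd(x,z)-|x-z|$, $z\in\IB(\bar p,r)$, have a common Euclidean Lipschitz constant $\ell(r)=O(r)$.
\end{itemize}
Indeed, (G1) holds because the convexity radius is positive and the differential of $\exp_p$ at $0$ is the identity. Property (G2) holds because $\dd^2$ is smooth near the diagonal and the Hessian of $\dd^2(\cdot,q)$ at $q$ is twice the metric. For (G3), the gradient of $\dd(\cdot,z)$ at $x\ne z$ is $-\exp_x^{-1}z/\|\exp_x^{-1}z\|$, where $\exp_x^{-1}z=z-x+O(|z-x|^2)$ and the metric is Euclidean up to $O(r^2)$.

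\subsection{Quasi-convexity and H\"older continuity}

The order $\preceq$ on $\IR^n$ is componentwise. We call $F$ \emph{quasi-convex around $\bar p$} if each $f_i$ is quasi-convex along all geodesic segments in some ball centered at $\bar p$. For such a segment $\gamma:[0,1]\to M$, differentiation at $0$ gives
\begin{equation}\label{qc}
f_i(\gamma(1))\le f_i(\gamma(0))\quad\Longrightarrow\quad\langle\nabla f_i(\gamma(0)),\gamma'(0)\rangle\le0.
\end{equation}
The Jacobian $JF=(\nabla f_i)_i$ is \emph{$\nu$-H\"older around $\bar p$} if, for some $L\ge1$, all $i$ and all $p,q$ near $\bar p$,
\begin{equation}\label{hol}
\|\nabla f_i(p)-P_{p,q}\nabla f_i(q)\|\le L\,\dd(p,q)^\nu.
\end{equation}
For $\nu=0$ the right side is read as $L$, so every $C^1$ function satisfies \eqref{hol}.

\subsection{Descent directions}

A point $p$ is \emph{Pareto critical} if no $v\in T_pM$ has $\langle\nabla f_i(p),v\rangle<0$ for all $i$. The steepest descent direction $v(p)$ is the minimizer of
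$$\alpha_p(v):=\max_i\langle\nabla f_i(p),v\rangle+\tfrac12\|v\|^2.$$
For $\sigma\in[0,1)$ put $D_\sigma(p):=\{v:\alpha_p(v)\le(1-\sigma)\alpha_p(v(p))\}$. A vector is \emph{s-compatible} at $p$ if it is a convex combination of the vectors $-\nabla f_i(p)$. The next lemma is contained in \cite[Lemmas 4.1, 4.2]{BCS} and in \cite[Proposition 2.9]{WWL} and its proof.

\begin{lemma}\label{dir}
The field $v(\cdot)$ is continuous and s-compatible, and its zeros are the Pareto critical points. Every $v\in D_\sigma(p)$ satisfies
$$\max_i\langle\nabla f_i(p),v\rangle\le-\tfrac12\|v\|^2\quad\text{and}\quad\|v-v(p)\|\le\sqrt\sigma\,\|v(p)\|.$$
\end{lemma}

\subsection{Inexact descent algorithm with general step sizes}

The following is \cite[Algorithm 2.1]{WWL}.

\begin{algorithm}\label{alg}\

\noindent{\bf Step 0.} Fix $p_0\in M$, $\sigma,\beta\in(0,1)$ and $R\ge1$. Put $k:=0$.

\noindent{\bf Step 1.} Stop if $p_k$ is Pareto critical. Otherwise take $v_k\in D_\sigma(p_k)$.

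\noindent{\bf Step 2.} Take $t_k\in(0,R]$ with
\begin{equation}\label{arm}
f_i(\exp_{p_k}t_kv_k)\le f_i(p_k)+\beta t_k\langle\nabla f_i(p_k),v_k\rangle\quad\text{for all }i.
\end{equation}

\noindent{\bf Step 3.} Put $p_{k+1}:=\exp_{p_k}t_kv_k$, increase $k$ by one and return to Step 1.
\end{algorithm}

The \emph{Armijo step size} with ratio $\varrho\in(0,1)$ is the largest $t_k\in\{1,\varrho,\varrho^2,\dots\}$ satisfying \eqref{arm}. We assume that the algorithm does not stop, and write
$$g_k:=\|v_k\|>0,\qquad s_k:=t_kg_k,\qquad e_k:=t_kg_k^2.$$
Lemma \ref{dir} gives, for all $i$ and $k$,
\begin{gather}
f_i(p_{k+1})\le f_i(p_k)-\tfrac\beta2e_k,\qquad\dd^2(p_k,p_{k+1})\le s_k^2\le Re_k,\label{dec}\\
(1-\sqrt\sigma)\|v(p_k)\|\le g_k\le2\|\nabla f_i(p_k)\|.\label{size}
\end{gather}
Let $w_k$ be the s-compatible vector at $p_k$ nearest to $v_k$, and put
$$\varepsilon_k:=\|v_k-w_k\|/\|v_k\|.$$
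The standing assumption (A$_{sc}$) of \cite{WWL} says that $\varepsilon_k=0$ for all $k$.

\section{Local convergence rate under locally quasi-convex assumption}

Fix $\nu\in[0,1)$ and set
$$\theta:=\frac{3-\nu}2,\qquad\theta^*:=\frac{\theta}{\theta-1}=\frac{3-\nu}{1-\nu},\qquad\kappa:=\frac\nu{1+\nu}<\frac12.$$
In this section $\bar p$ is a point such that
\begin{equation}\label{ass}
F\text{ is quasi-convex around }\bar p\text{ and }JF\text{ is $\nu$-H\"older around }\bar p.
\end{equation}

We begin with a perturbed form of the length bound for self-contracted curves. The use of Carath\'eodory's theorem follows \cite[Lemma 3.1]{DDD}.

\begin{lemma}\label{length}
There is a constant $C_m$ such that the following holds for all small $r$. If $y_0,\dots,y_N\in\IB(\bar p,r)$ and $\zeta_0,\dots,\zeta_{N-1}\ge0$ satisfy
$$\dd(y_{b+1},y_j)\le\dd(y_b,y_j)+\zeta_b\qquad(0\le b<j\le N),$$
then $\sum_b\dd(y_b,y_{b+1})\le C_m(r+\sum_b\zeta_b)$.
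\end{lemma}

\begin{proof}
First let $M=\IR^m$. Put $\epsilon:=1/(2m+2)$ and $H_j:=\sum_{b<j}\zeta_b$. Fix $b<N$, write $z_j:=y_j-y_b$, and call $j>b$ \emph{far} if $\epsilon|z_j|>H_j-H_b$.

For far indices $i<j$, summing the hypothesis gives $|z_i-z_j|\le|z_j|+\epsilon|z_i|$. Squaring, we get $\langle z_i,z_j\rangle\ge-\epsilon|z_i||z_j|$. By Carath\'eodory's theorem, each point in the convex hull of the vectors $z_j/|z_j|$, with $j$ far, has squared norm at least $\frac1{m+1}-\epsilon=\epsilon$. Normalize the point of least norm and approximate it by a member $u_b$ of a fixed finite $\frac{\sqrt\epsilon}2$-net of the unit sphere. Then $\langle u_b,z_j\rangle\ge\frac{\sqrt\epsilon}2|z_j|$ for all far $j$. If no index is far, take any $u_b$ in the net.

For the other $j>b$ we have $|z_j|\le(H_j-H_b)/\epsilon$. Also $|z_{b+1}|\le2|z_j|+\zeta_b$ for every $j>b$. Hence
$$\langle u_b,y_j-y_b\rangle+\frac3\epsilon(H_j-H_b)\ge\frac{\sqrt\epsilon}2|z_j|+\zeta_b\ge\frac{\sqrt\epsilon}4|y_{b+1}-y_b|\qquad(j>b).$$
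Sum this over the indices $b$ with a given value of $u_b$, taking for $j$ the next such index, or $N$ for the last one. The left sides telescope to at most $2r+3H_N/\epsilon$. Summing over the net gives $\sum_b|y_{b+1}-y_b|\le C(r+H_N)$ with $C=C(m)\ge1$.

For general $M$, (G3) shows that the Euclidean hypothesis holds in normal coordinates with errors $\zeta_b+\ell(r)|y_{b+1}-y_b|$. If $C\ell(r)\le\frac12$, the added terms are absorbed by the left side, and $\dd(x,z)\le2|x-z|$. Thus $C_m=4C$ works.
\end{proof}

Fix $r\le1$ so small that (G1)--(G3) and Lemma \ref{length} hold, and that \eqref{qc} and \eqref{hol} hold on $\IB(\bar p,4r)$. In the rest of this section, $c$ and $C$ denote positive constants depending only on $M,F,\bar p,r,\nu,\beta,R$.

\begin{lemma}\label{margin}
Let $p,q\in\IB(\bar p,r)$, $E>0$ and $f_i(q)\le f_i(p)-E$. Then
$$\langle-\nabla f_i(p),\exp_p^{-1}q\rangle\ge\frac{\|\nabla f_i(p)\|\,E}{2(\|\nabla f_i(q)\|+LE^\kappa)}.$$
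\end{lemma}

\begin{proof}
We may assume that $\nabla f_i(p)\ne0$. Let $e$ be its unit direction, $u:=\exp_p^{-1}q$ and $a:=-\langle e,u\rangle\ge0$. By \eqref{qc}, $f_i(\exp_p(u+a'e))>f_i(p)$ for $a'$ slightly larger than $a$. Thus $q':=\exp_p(u+ae)$ satisfies $f_i(q')\ge f_i(p)$, and $\dd(q,q')\le2a$ by (G1). By \eqref{hol},
$$E\le f_i(q')-f_i(q)\le2a\big(\|\nabla f_i(q)\|+L(2a)^\nu\big).$$
If $2a\le E^{1-\kappa}$, then $(2a)^\nu\le E^\kappa$ and the claim follows. If $2a>E^{1-\kappa}$, it follows from $L\ge1$.
\end{proof}

In the next four lemmas we consider a finite run of Algorithm \ref{alg} with
\begin{equation}\label{run}
p_0,\dots,p_N\in\IB(\bar p,r)\quad\text{and}\quad R\sum_{k<N}e_k\le r^2.
\end{equation}
For $0\le k\le l\le N$ put
$$E_k:=\sum_{h=k}^{N-1}e_h,\qquad\zeta(k,l):=\sqrt{2R(E_k-E_l)}+\sum_{h=k}^{l-1}\varepsilon_hs_h,\qquad X:=1+\sum_{h<N}\varepsilon_hs_h.$$
Note that $1\ge E_0>\dots>E_N=0$.

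\begin{lemma}\label{fejer}
Let $k\le l\le N$, $q\in\IB(\bar p,r)$ and $F(q)\preceq F(p_l)$. Then the numbers $\pi_h(q):=2t_h\langle w_h,\exp_{p_h}^{-1}q\rangle$, $h<l$, are nonnegative, and
$$\Big(\dd^2(p_l,q)+\sum_{h=k}^{l-1}\pi_h(q)\Big)^{1/2}\le\dd(p_k,q)+\zeta(k,l).$$
\end{lemma}

\begin{proof}
Nonnegativity follows by applying \eqref{qc} to each $f_i$. By (G2) and \eqref{dec},
$$\dd^2(p_{h+1},q)+\pi_h(q)\le\dd^2(p_h,q)+2\varepsilon_hs_h\dd(p_h,q)+2Re_h.$$
Hence $Z_j:=\big(\dd^2(p_j,q)+\sum_{h=k}^{j-1}\pi_h(q)+2R(E_j-E_l)\big)^{1/2}$ satisfies $Z_{j+1}\le Z_j+\varepsilon_js_j$ for $k\le j<l$. Sum over $j$.
\end{proof}

We now use $E_k$ as a clock. Define $\phi$ on $(0,E_0]$ by $\phi:=1/g_k$ on $(E_{k+1},E_k]$. Then
\begin{equation}\label{phi}
\int_{E_{k+1}}^{E_k}\phi=s_k\quad\text{and}\quad\int_0^{E_0}\phi^{(1+\nu)/2}=\sum_{k<N}t_kg_k^\theta.
\end{equation}
Let $k(x):=\min\{k:E_k\le x\}$. For an interval $I=(x',x]\subseteq(0,E_0]$ of length $|I|$, put
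\begin{gather*}
S(I):=\int_I\phi,\qquad\Lambda(I):=S(I)/|I|^\kappa,\\
D(I):=\dd(p_{k(x)},p_{k(x')})+\zeta(k(x),k(x'))+|I|^{1/2}.
\end{gather*}
Thus $S(I)$ is the path length during $I$, and $D(I)$ is the net displacement plus error terms.

\begin{lemma}\label{part}
Let $E_0=x_0>x_1>\cdots$ tend to $0$, and let $I_b:=(x_{b+1},x_b]$. Then
$$\sum_bD(I_b)\le C\Big(X+\sum_b|I_b|^{1/2}\Big).$$
\end{lemma}

\begin{proof}
We have $k(x_b)=N$ for large $b$. By Lemma \ref{fejer}, Lemma \ref{length} applies to $y_b:=p_{k(x_b)}$ and $\zeta_b:=\zeta(k(x_b),k(x_{b+1}))$. It remains to bound $\sum_b\zeta_b$.

The number $\tilde x_b:=E_{k(x_b)}$ is the largest $E_k$ not exceeding $x_b$. So the only point of $\{\tilde x_j\}$ that can lie in the interior of $I_b$ is $\tilde x_b$, and these points cut each $I_b$ into at most two pieces. Subadditivity of the square root gives $\sum_b(\tilde x_b-\tilde x_{b+1})^{1/2}\le2\sum_b|I_b|^{1/2}$. Therefore $\sum_b\zeta_b\le X+2\sqrt{2R}\sum_b|I_b|^{1/2}$.
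\end{proof}

Let $B:=(10n+2)^3$. The \emph{children} of $I$ are the $B$ equal half-open intervals that partition it. We call $I$ \emph{balanced} if at least $5n$ of its children $I'$ satisfy $S(I')\ge B^{-4}S(I)$. The next lemma says that a long path in a balanced interval forces a large displacement.

\begin{lemma}\label{bal}
If $I$ is balanced, then $D(I)\ge c\,\Lambda(I)^{1/3}|I|^{1/2}$.
\end{lemma}

\begin{proof}
Write $I=(x',x]$, $D:=D(I)$, $\Lambda:=\Lambda(I)$, $E:=|I|$, $\rho:=E^{1-\kappa}$ and $\omega:=E^\kappa=\rho^\nu$. Then
$$\rho\omega=E,\qquad\rho\le E^{1/2}\le\omega,\qquad E^{1/2}\le D.$$
By the last inequality we may assume that $B^{-4}\Lambda\ge2(R+1)$.

The indices with $E_k\in I$ are those with $k(x)\le k<k(x')$. For them Lemma \ref{fejer} gives $\dd(p_k,p_{k(x')})\le D$. Using that lemma again with $q=p_j$, we obtain
\begin{equation}\label{up}
\dd(p_k,p_j)\le2D\quad\text{and}\quad\sum_{h=k(x)}^{j-1}\pi_h(p_j)\le9D^2\qquad(E_k,E_j\in I).
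\end{equation}

Call a step $k$ \emph{small} if $g_k\le\rho$. Let $I'$ be a child with $S(I')\ge B^{-4}\Lambda\omega$. The steps that are not small contribute at most $E/\rho=\omega$ to $S(I')$. At most one step contributes without having $E_k\in I'$, and if it is small then $s_k\le R\rho\le R\omega$. Hence the small steps with $E_k\in I'$ satisfy $\sum s_k\ge\frac12B^{-4}\Lambda\omega$.

For each $k$, choose an objective $i(k)$ whose weight in a fixed convex representation of $w_k$ is at least $1/n$. In each child as above, one value of $i(k)$ accounts for at least a fraction $1/n$ of the last sum. Five such children share a value $i$, and three of these five are pairwise nonadjacent. This gives three sets $K_1,K_2,K_3$ of small steps with $E_k\in I$ and $i(k)=i$, such that
$$\sum_{k\in K_a}s_k\ge c\Lambda\omega\quad(a=1,2,3),\qquad E_k-E_j\ge E/B\quad(k\in K_a,\ j\in K_{a+1}).$$
Put $G_k:=\|\nabla f_i(p_k)\|$. Apply \eqref{dec} and Lemma \ref{margin} to $f_i$, with decrease $\beta E/(2B)$, and apply \eqref{qc} to the other objectives. This gives
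\begin{equation}\label{low}
\pi_k(p_j)\ge c\,\frac{t_kG_kE}{G_j+\omega}\qquad(k\in K_a,\ j\in K_{a+1}).
\end{equation}

Suppose first that $G_j\le\omega$ for some $j\in K_2$. By \eqref{size} and \eqref{low}, $\pi_k(p_j)\ge cs_kE/\omega$ for $k\in K_1$. Then \eqref{up} yields $D^2\ge c\Lambda E$, and so $D^3\ge c\Lambda E^{3/2}$.

Otherwise $G_k>\omega$ for all $k\in K_2$. Fix $j\in K_3$. By \eqref{hol} and \eqref{up}, $G_j\le G_k+2LD^\nu$. Since $\rho\le D$,
$$\frac{G_k}{G_j+\omega}\ge\frac{\omega}{2\omega+2LD^\nu}\ge c\Big(\frac\rho D\Big)^\nu\ge c\,\frac\rho D\qquad(k\in K_2).$$
Small steps satisfy $t_k\rho\ge s_k$, so \eqref{low} gives $\pi_k(p_j)\ge cs_kE/D$. Summing over $K_2$ and using \eqref{up}, we get $D^3\ge c\Lambda\omega E\ge c\Lambda E^{3/2}$.
\end{proof}

The following estimate is the key to all our upper bounds.

\begin{lemma}\label{key}
There is a constant $C_0$ such that \eqref{run} implies $\sum_{k<N}t_kg_k^\theta\le C_0X$.
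\end{lemma}

\begin{proof}
Call the intervals $(2^{-b-1}E_0,2^{-b}E_0]$, $b\ge0$, \emph{roots}, and consider them together with all their descendants. Let $A\ge1$ be a threshold to be chosen; the constants below do not depend on it. Let $\mathcal T$ consist of the intervals $I$ such that $\Lambda\ge A$ for $I$ and for all its ancestors. This family is finite, because $\Lambda(I)\le|I|^{1/2}\sup\phi$. Put $W:=\sum_{I\in\mathcal T}|I|^{1/2}$.

A \emph{leaf} is an interval outside $\mathcal T$ that is a root or a child of a member of $\mathcal T$. The leaves partition $(0,E_0]$, and the square roots of their lengths sum to at most $3+\sqrt B\,W$. On a leaf, H\"older's inequality gives
$$\int_I\phi^{(1+\nu)/2}\le S(I)^{(1+\nu)/2}|I|^{(1-\nu)/2}=\Lambda(I)^{(1+\nu)/2}|I|^{1/2}\le A|I|^{1/2}.$$
By \eqref{phi}, it suffices to prove $W\le CX$ for one fixed $A$. For this we use
$$P(I):=\Lambda(I)^{1/4}|I|^{1/2}=S(I)^{1/4}|I|^{1/2-\kappa/4},$$
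noting that $\frac12-\frac\kappa4\ge\frac38$.

\emph{Roots.} Lemma \ref{margin}, \eqref{dec} and \eqref{size} give $\pi_k(p_N)\ge cs_kE_k$. So $\sum_{k<N}s_kE_k\le CX^2$ by Lemma \ref{fejer}. A root has the form $I=(|I|,2|I|]$, whence $S(I)\le CX^2/|I|$ and $P(I)\le CX^{1/2}|I|^{1/8}$. The sum of $P$ over all roots is therefore at most $CX$.

\emph{Children.} For any $I$, the sum of $P$ over its children is at most $BP(I)$. If $I$ is not balanced, this sum is at most
$$B^{-3/8}(5n+B\cdot B^{-1})P(I)\le\tfrac12P(I).$$
Let $\mathcal B$ be the set of balanced members of $\mathcal T$. Each member of $\mathcal T$ is a root or a child of a member, so
\begin{equation}\label{tree}
A^{1/4}W\le\sum_{I\in\mathcal T}P(I)\le CX+2B\sum_{I\in\mathcal B}P(I).
\end{equation}

\emph{Balanced intervals.} For $j\ge0$ let $\mathcal B_j:=\{I\in\mathcal B:2^j\le\Lambda(I)<2^{j+1}\}$, and let $\mathcal B_j^*$ be the set of its maximal members. By additivity of $S$, an interval $I\in\mathcal B_j$ has at most $2B^{l\kappa}$ descendants of generation $l$ in $\mathcal B_j$. Since $\kappa<\frac12$,
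$$\sum_{I\in\mathcal B_j}|I|^{1/2}\le2\sum_{l\ge0}B^{l(\kappa-1/2)}\sum_{I\in\mathcal B_j^*}|I|^{1/2}\le C\sum_{I\in\mathcal B_j^*}|I|^{1/2}.$$
The members of $\mathcal B_j^*$, together with the leaves not contained in them, form a partition as in Lemma \ref{part}. The square roots of its lengths sum to at most $3+(1+\sqrt B)W$. Lemmas \ref{bal} and \ref{part} now give
$$\sum_{I\in\mathcal B_j}P(I)\le C\,2^{j/4-j/3}\sum_{I\in\mathcal B_j^*}D(I)\le C\,2^{-j/12}(X+W).$$

Summing over $j$ and using \eqref{tree}, we find $A^{1/4}W\le C_1(X+W)$, with $C_1\ge1$ independent of $A$ and of the run. The choice $A:=(2C_1)^4$ gives $W\le X$.
\end{proof}

We can now add a rate to the local convergence theorem \cite[Theorem 3.5]{WWL}.

\begin{theorem}\label{local}
Let $\bar p$ satisfy \eqref{ass}. For each $\delta>0$ there is $\bar\delta>0$ with the following property. If $\{p_k\}$ is generated by Algorithm \ref{alg} and
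$$p_0\in\IB(\bar p,\bar\delta),\qquad\sum_kt_k\varepsilon_k^{\theta^*}\le\bar\delta,\qquad F(\bar p)\preceq F(p_k)\ \text{ for all }k,$$
then $\{p_k\}$ stays in $\IB(\bar p,\delta)$, converges, and satisfies $\sum_kt_k\|v_k\|^\theta\le2C_0+1$.
\end{theorem}

\begin{proof}
We may assume that $\bar\delta\le\delta\le r$. By \eqref{dec},
$$\sum_ke_k\le\tfrac2\beta\big(f_1(p_0)-f_1(\bar p)\big)\le C\bar\delta.$$
For small $\bar\delta$ this gives $R\sum_ke_k\le\delta^2/4$, and so $s_k\le\delta/2$ for all $k$.

Suppose that $p_0,\dots,p_N\in\IB(\bar p,\delta)$, and put $A_N:=\sum_{k<N}t_kg_k^\theta$. By H\"older's inequality,
$$\sum_{k<N}\varepsilon_ks_k\le\bar\delta^{1/\theta^*}A_N^{1/\theta}\le\bar\delta^{1/\theta^*}(1+A_N).$$
If $C_0\bar\delta^{1/\theta^*}\le\frac12$, Lemma \ref{key} yields $A_N\le2C_0+1$, and hence $\sum_{k<N}\varepsilon_ks_k\le C\bar\delta^{1/\theta^*}$. Lemma \ref{fejer} with $q=\bar p$ then gives
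$$\dd(p_N,\bar p)\le\bar\delta+C\bar\delta^{1/2}+C\bar\delta^{1/\theta^*}\le\delta/2$$
for a small $\bar\delta$ independent of $N$. Thus $p_{N+1}\in\IB(\bar p,\delta)$. By induction the whole sequence stays in this ball, and the above bounds hold for every $N$.

Let $p^*$ be a cluster point. Then $F(p^*)\preceq F(p_l)$ for all $l$, so Lemma \ref{fejer} gives
$$\sup_{l\ge k}\dd(p_l,p^*)\le\dd(p_k,p^*)+\Big(2R\sum_{h\ge k}e_h\Big)^{1/2}+\sum_{h\ge k}\varepsilon_hs_h.$$
The right side tends to $0$ along a subsequence. Hence $p_k\to p^*$.
\end{proof}

\section{Global convergence rate}

Here is our main theorem. It places no condition on the initial point or on the curvature.

\begin{theorem}\label{global}
Let $\nu\in[0,1)$, and let $\{p_k\}$ be generated by Algorithm \ref{alg}. Suppose that it has a cluster point $\bar p$ satisfying \eqref{ass}, and that the directions are s-compatible or, more generally, that
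\begin{equation}\label{err}
\sum_kt_k\varepsilon_k^{(3-\nu)/(1-\nu)}<\infty.
\end{equation}

{\rm(i)} The sequence converges to $\bar p$, and
$$\sum_kt_k\|v(p_k)\|^{(3-\nu)/2}<\infty,\qquad\sum_k\dd(p_k,p_{k+1})^{(3-\nu)/2}<\infty.$$

{\rm(ii)} If $T_k:=\sum_{j\le k}t_j\to\infty$, then $\bar p$ is Pareto critical and
$$\min_{j\le k}\|v(p_j)\|=o\big(T_k^{-2/(3-\nu)}\big).$$
If $\inf_kt_k>0$, the total number of indices with $\|v(p_k)\|>\epsilon$ is $o(\epsilon^{-(3-\nu)/2})$ as $\epsilon\to0$.

{\rm(iii)} If $\nu>0$ and Armijo step sizes are used, then $\bar p$ is Pareto critical and this number is $o(\epsilon^{-1/\nu-(1-\nu)/2})$.
\end{theorem}

\begin{proof}
(i) Since $\{F(p_k)\}$ is nonincreasing, $F(\bar p)\preceq F(p_k)$ for all $k$. So Theorem \ref{local} applies to a tail that starts late enough and close enough to $\bar p$. The sequence therefore converges, necessarily to $\bar p$, and $\sum_kt_kg_k^\theta<\infty$. Both series are finite by \eqref{size} and the inequality $s_k^\theta\le R^{\theta-1}t_kg_k^\theta$.

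(ii) By (i), $\liminf_k\|v(p_k)\|=0$, so $v(\bar p)=0$. For $l<k$,
$$(T_k-T_l)\min_{j\le k}\|v(p_j)\|^\theta\le\sum_{j>l}t_j\|v(p_j)\|^\theta.$$
Letting $k\to\infty$ and then $l\to\infty$ gives the rate. For the count, note that $\sum_ka_k^q<\infty$ with $a_k\ge0$ implies $\epsilon^q\#\{k:a_k>\epsilon\}\to0$, by dominated convergence.

(iii) Let $k$ be large and $t_k<1$. The trial step $t:=t_k/\varrho$ violates \eqref{arm} for some $i$. Its geodesic lies in the region where \eqref{hol} holds, because $p_k\to\bar p$ and $s_k\to0$. Hence
$$\tfrac{1-\beta}2\,tg_k^2\le-(1-\beta)t\langle\nabla f_i(p_k),v_k\rangle\le L(tg_k)^{1+\nu}.$$
So $t_k\ge cg_k^{(1-\nu)/\nu}$ with $c>0$ independent of $k$. This also holds for large $k$ with $t_k=1$, since then $g_k=s_k$. Thus $\sum_kg_k^{\theta+(1-\nu)/\nu}<\infty$, and we conclude as in (ii).
\end{proof}

\begin{remark}
For $\nu=0$ and $\varepsilon_k\equiv0$, the convergence statement in (i) contains \cite[Theorem 5.1(i)]{WWL}. The decrease estimate \eqref{dec} alone gives the counts $o(\epsilon^{-2})$ in (ii) and $o(\epsilon^{-1/\nu-1})$ in (iii). If $JF$ is Lipschitz around $\bar p$, the theorem applies with every $\nu<1$.
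\end{remark}

\section{Optimality of the rates}

We show that the exponents in Theorem \ref{global}(i),(ii) cannot be improved; we make no such claim for (iii). Here $M=\IR^m$ and $n=1$. Each example consists of a quasi-convex $C^1$ function $f\ge0$ with $f(0)=0$, and a sequence satisfying
\begin{equation}\label{gd}
p_{k+1}=p_k-\nabla f(p_k),\qquad f(p_{k+1})\le f(p_k)-|\nabla f(p_k)|^2,\qquad p_k\to0.
\end{equation}
For all $\sigma,\beta,R$, this is a run of Algorithm \ref{alg} with exact directions and Armijo step sizes $t_k=1$.

Both constructions start from a $C^2$ function $\Gamma(\tau,y)$ on $(0,\infty)\times\IR^{m-1}$ that is concave in $y$, with $\Gamma_\tau\ge1$ and $\Gamma(\tau,0)=\tau$. Define
\begin{equation}\label{tau}
\tau(x,y):=\inf\{t>0:x\le\Gamma(t,y)\},\qquad Z:=\{\tau=0\}.
\end{equation}
For $t>0$, the set $\{\tau\le t\}=\{x\le\Gamma(t,y)\}$ is convex and contains $Z$ in its interior. Off $Z$ we have $x=\Gamma(\tau,y)$, so $\tau$ is $C^2$ there, with $\nabla\tau=(1,-\Gamma_y)/\Gamma_\tau$. Thus $\tau$ is continuous and quasi-convex. By the mean value theorem, a continuous function that vanishes on $Z$, is $C^1$ off $Z$, and has gradient tending to $0$ as $\tau\to0$, is $C^1$ on $\IR^m$.

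\subsection{The continuously differentiable case}

\begin{theorem}\label{ex0}
Let $\{b_k\}$ be positive and nonincreasing with $\sum_kb_k^{3/2}<\infty$. There exist a quasi-convex $f\in C^1(\IR^2)$ and a sequence satisfying \eqref{gd} such that $b_k\le|\nabla f(p_k)|\le4b_k$ for all $k$.
\end{theorem}

\begin{proof}
Choose positive $M_k\uparrow\infty$ with $M_0\sqrt{b_0}\le1$ and $\sum_kM_kb_k^{3/2}<\infty$. Put $a_k:=\max_{j\le k}(M_j\sqrt{b_j})^{-1}$. Then $a_k\ge1$ is nondecreasing and $\sum_kb_k/a_k<\infty$. Moreover,
$$a_{k+1}\sqrt{b_{k+1}}=\max\{a_k\sqrt{b_{k+1}},1/M_{k+1}\}\le a_k\sqrt{b_k},$$
and $\limsup_ka_k\sqrt{b_k}\le1/M_j$ for every $j$. So $a_k^2b_k$ and $a_kb_k$ decrease to $0$. Set
$$x_k:=\frac54\sum_{j\ge k}\frac{b_j+b_{j+1}}{a_j},\qquad p_k:=(x_k,(-1)^kb_k),\qquad\tau_k:=x_k+\frac{a_kb_k}2.$$
Then $p_k\to0$, $b_k\le|p_k-p_{k+1}|\le4b_k$, $\tau_k\to0$ and $\tau_k-\tau_{k+1}\ge b_k/a_k$.

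Let $\tau_k':=(\tau_k+\tau_{k+1})/2$. Choose smooth functions $a$ and $c$ on $(0,\infty)$, nonincreasing and nondecreasing respectively, that equal $a_k$ and $\frac34a_kb_k$ on $[\tau_k',\tau_k]$ and are constant on $[\tau_0,\infty)$. Use \eqref{tau} with
$$\Gamma(\tau,y):=\tau+c(\tau)-\sqrt{a(\tau)^2y^2+c(\tau)^2}.$$
Monotonicity of $a$ and $c$ gives $\Gamma_\tau\ge1$. Direct computation gives
$$|\nabla\tau|\le2a(\tau),\qquad\tau(p_k)=\tau_k,\qquad\nabla\tau(p_k)=\big(1,(-1)^k\tfrac45a_k\big).$$

Let $w$ be the piecewise affine function with nodal values $w(\tau_k)=\frac54(b_k+b_{k+1})$ and $w(\tau_k')=64a_k^2b_k$, constant on $[\tau_0,\infty)$. Then $w>0$ and $w(0+)=0$. Hence $f(p):=\int_0^{\tau(p)}w/a$ is quasi-convex and $C^1$. It satisfies $\nabla f(p_k)=p_k-p_{k+1}$ and
$$f(p_k)-f(p_{k+1})\ge\frac1{a_k}\int_{\tau_k'}^{\tau_k}w\ge16b_k^2\ge|\nabla f(p_k)|^2.$$
This proves \eqref{gd}.
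\end{proof}

For instance, $b_k=(k+2)^{-2/3}/\log(k+2)$ shows that the exponents $3/2$ and $2/3$ are optimal for $\nu=0$.

\subsection{The H\"older case}

In the last example, the gradient is far smaller at the iterates than at nearby points. To do this with a H\"older gradient we must keep the iterates apart. We achieve that by letting them wind around a torus of high dimension.

\begin{theorem}\label{exnu}
Let $0<\nu<1$ and $1<\theta'<(3-\nu)/2$. There exist $m$, a quasi-convex $f:\IR^m\to\IR$ with locally $\nu$-H\"older gradient, and a sequence satisfying \eqref{gd} such that $|\nabla f(p_k)|\asymp(k+1)^{-1/\theta'}$.
\end{theorem}

\begin{proof}
Take $\mu$ so large that $\lambda:=(2-\theta')\mu-1$ satisfies $\lambda>1$ and $(1+\nu)\mu/2<\lambda<\mu$. Then choose $\epsilon>0$ and a positive integer $d$ with
\begin{equation}\label{par}
\epsilon<\lambda-1,\qquad\nu(\mu+2\epsilon)\le2\lambda-\mu,\qquad4(\mu-\lambda)/d<\epsilon.
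\end{equation}
We work in dimension $m=4d+2$.

\emph{Step 1: a convex function with a winding orbit.} Let $\xi\in\mathbb C^d=\IR^{2d}$ have equal coordinates and $|\xi|^2=5/8$. There is a diagonal unitary map $V$ with $|V^k\xi-\xi|\ge ck^{-2/d}$ for all $k\ge1$. Indeed, the set of rotation angles violating the $k$th inequality has measure $O(c^dk^{-2})$, so a small $c>0$ works.

On $\IR\times\IR^{2d}\times\IR^{2d}$ define
\begin{align*}
U(a,\xi_1,\xi_2)&:=(-a,V\xi_2,V\xi_1),\\
Q(a,\xi_1,\xi_2)&:=2a+\big(a^2+2|V\xi_1-\xi_2|^2+2|\xi_2|^2\big)^{1/2},\\
H&:=\big(1+Q_+^3+(Q\circ U)_+^3\big)^{1/3}-1,
\end{align*}
where $Q_+=\max\{Q,0\}$. The map $U$ is orthogonal and $Q\circ U^2=Q$, so $H\circ U=H$. The function $H$ is convex and $C^2$, with $H\ge0=H(0)$. Since $\max\{Q(\eta),Q(U\eta)\}\ge c|\eta|$, homogeneity gives
\begin{equation}\label{H}
1+H(\eta)\asymp1+|\eta|,\qquad|\nabla H(\eta)|\le C,\qquad|\nabla^2H(\eta)|\le C/(1+|\eta|).
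\end{equation}

Let $\eta_k:=U^k(1,\xi,0)$. One computes
$$Q(\eta_0)=\tfrac72,\qquad Q(U\eta_0)=\sqrt{7/2}-2<0,\qquad\nabla Q(\eta_0)=\tfrac43(2,\xi,-V\xi)=\tfrac43(\eta_0-\eta_1).$$
Near $\eta_0$, therefore, $H=(1+Q^3)^{1/3}-1$ is smooth. Its Hessian at $\eta_0$ is positive definite: the outer function has positive first and second derivatives, the kernel of $\nabla^2Q(\eta_0)$ is $\IR\eta_0$, and $\langle\nabla Q(\eta_0),\eta_0\rangle>0$. By invariance and the choice of $V$, there are positive constants $H_0,c_0,c$ with
\begin{equation}\label{orb}
H(\eta_k)=H_0,\quad\nabla H(\eta_k)=c_0(\eta_k-\eta_{k+1}),\quad|\eta_j-\eta_k|\ge c(j-k)^{-2/d}\quad(j>k).
\end{equation}

\emph{Step 2: a base function.} Use \eqref{tau} with $\Gamma(\tau,y):=\tau-\tau^\lambda H(\eta)$, where $\eta=y/\tau^\mu$. Convexity gives $\langle\nabla H(\eta),\eta\rangle\ge H(\eta)$, so
$$\Gamma_\tau\ge1+(\mu-\lambda)\tau^{\lambda-1}H(\eta).$$
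For $0<\tau\le1$, \eqref{H} yields
$$|\Gamma_y|\le C\tau^{\lambda-\mu},\quad|\Gamma_{yy}|\le C\tau^{\lambda-2\mu},\quad|\Gamma_{\tau y}|\le C\tau^{\lambda-\mu-1},\quad|\Gamma_{\tau\tau}|\le C\Gamma_\tau/\tau.$$
Differentiating $x=\Gamma(\tau,y)$ twice and using $\lambda>1$, we get $|\nabla\tau|\le C\tau^{\lambda-\mu}$ and $|\nabla^2\tau|\le C\tau^{\lambda-2\mu}$. Hence $h:=9c_0\tau^{1+\lambda}$ satisfies
\begin{equation}\label{hb}
|\nabla h|\le C\tau^{2\lambda-\mu},\qquad|\nabla^2h|\le C\tau^{2\lambda-2\mu}\qquad(0<\tau\le1).
\end{equation}

\emph{Step 3: the iterates.} Let $\tau_0>0$ be small and put
$$\tau_{k+1}:=\tau_k-\tau_k^{2\mu-\lambda}/c_0,\quad r_k:=\tau_k^\lambda,\quad b_k:=\tau_k^\mu,\quad\delta_k:=\tau_k^{\lambda-1},\quad\alpha_k:=\tau_k^\epsilon.$$
Since $2\mu-\lambda=1+\theta'\mu$, the increments of $\tau_k^{-\theta'\mu}$ tend to $\theta'\mu/c_0$. So $b_k\asymp(k+1)^{-1/\theta'}$. All constants from now on are independent of $k$ and of $\tau_0$, which we decrease finitely many times.

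Set $p_k:=(\tau_k-r_kH_0,b_k\eta_k)$, so that $\tau(p_k)=\tau_k$ and $p_k\to0$. Let $\Sigma_k(x,y):=(r_kx,b_ky)$. We have $\tau_k-\tau_{k+1}=b_k^2/(c_0r_k)$, $r_k-r_{k+1}=O(\delta_k)(\tau_k-\tau_{k+1})$ and $b_{k+1}/b_k=1+O(\delta_k)$. With \eqref{orb} this gives
\begin{equation}\label{nk}
\Sigma_k(p_k-p_{k+1})=\frac{b_k^2}{c_0}\,n_k,\quad\text{where}\quad n_k=(1,\nabla H(\eta_k))+O(\delta_k).
\end{equation}
As $|\eta_k-\eta_{k+1}|^2=21/4$ and $b_k/r_k$ is small,
\begin{equation}\label{val}
2b_k\le|p_k-p_{k+1}|\le3b_k,\qquad h(p_k)-h(p_{k+1})\ge9c_0r_k(\tau_k-\tau_{k+1})=9b_k^2.
\end{equation}

For $z=(z_1,z_2)\in\IR\times\IR^{m-1}$, write $\tau(p_k+\Sigma_kz)=\tau_k+r_k\psi(z)$. The equation $x=\Gamma(\tau,y)$ becomes
$$\psi=z_1-H_0+(1+\delta_k\psi)^\lambda H\big((1+\delta_k\psi)^{-\mu}(\eta_k+z_2)\big).$$
Apply the implicit function theorem with parameter $\delta_k$; it is uniform in $k$ because $H\circ U=H$. On a fixed ball about $0$, it shows that $\psi$ is $O(\delta_k)$-close in $C^2$ to $z_1+H(\eta_k+z_2)-H_0$. With $K_k:=9c_0(1+\lambda)r_k^2$, the same is then true of
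$$\phi_k(z):=\frac{h(p_k+\Sigma_kz)-h(p_k)}{K_k}=\frac{(1+\delta_k\psi)^{1+\lambda}-1}{(1+\lambda)\delta_k}.$$

Define the cells $\Omega_k:=\{p_k+\Sigma_kz:|z|\le\alpha_k\}$. On $\Omega_k$ we have $|\tau-\tau_k|\le C\alpha_kr_k$. The cells accumulate only at $0$, and they are pairwise disjoint. To see the latter, suppose that $\Omega_k$ meets $\Omega_j$ with $j>k$. Then $\tau_k-\tau_j\le C\alpha_kr_k$, so $j-k\le Cr_k^2/b_k^2$ and $b_j/b_k=1+O(\alpha_k)$. Comparing $y$-coordinates gives $|\eta_j-\eta_k|\le C\tau_k^\epsilon$. But \eqref{orb} gives $|\eta_j-\eta_k|\ge c\tau_k^{4(\mu-\lambda)/d}$, which is impossible for small $\tau_0$ by \eqref{par}.

\emph{Step 4: modification in a cell.} Fix a smooth nondecreasing function $\chi$ on $[0,\infty)$ with $\chi(t)=t$ for $t\le\frac14$ and $\chi(t)=1$ for $t\ge\frac12$. Fix $k$ and write $\alpha=\alpha_k$. We first correct the direction of the gradient by setting
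$$u(z):=\phi_k(z)+\langle n_k-\nabla\phi_k(0),z\rangle\big(1-\chi(|z|^2/\alpha^2)\big).$$
Then $u(0)=0$ and $\nabla u(0)=n_k$. The added term is $O(\delta_k/\alpha)$ in $C^2$, which is small by \eqref{par}. So $u$ is $C^2$-close to $z_1+H(\eta_k+z_2)-H_0$. Since $\nabla^2H(\eta_k)$ is uniformly positive definite, there is $c>0$ such that, for $|z|\le\alpha$,
\begin{equation}\label{tang}
|w|=1,\ \ |\langle\nabla u,w\rangle|\le c\quad\Longrightarrow\quad\nabla^2u(w,w)\ge c.
\end{equation}

Next we correct the size of the gradient. Put $\omega_k:=b_k^2/(c_0K_k)$, which is less than $\frac14$ for small $\tau_0$. For a small constant $c_1>0$, define
$$\Psi(z,s):=s\,\chi(\omega_k+|z|^4+s^2),\qquad\tilde u(z):=c_1\alpha^2\,\Psi\Big(\frac z\alpha,\frac{u(z)}{c_1\alpha^2}\Big).$$
Then $\tilde u(0)=0$, $\nabla\tilde u(0)=\omega_kn_k$, and $\tilde u=\phi_k$ near $|z|=\alpha$. We claim that, for $|z|\le\alpha$,
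\begin{equation}\label{strict}
|w|=1,\ \ \langle\nabla\tilde u,w\rangle=0\quad\Longrightarrow\quad\nabla^2\tilde u(w,w)>0.
\end{equation}
Let $\Theta>0$ be the square root of the argument of $\chi$ in $\Psi$. Where $\Theta\ge1$ we have $\tilde u=u$ locally, and \eqref{tang} applies. Where $\Theta\le1$,
$$\Psi_s\ge\tfrac14\Theta^2,\quad|\Psi_z|\le C\Theta^{5/2},\quad|\Psi_{zz}|\le C\Theta^2,\quad|\Psi_{zs}|\le C\Theta^{3/2},\quad|\Psi_{ss}|\le C\Theta.$$
Since $\nabla\tilde u=c_1\alpha\Psi_z+\Psi_s\nabla u$, the hypothesis of \eqref{strict} shows that $\dot u:=\langle\nabla u,w\rangle$ satisfies $|\dot u|\le Cc_1\alpha\Theta^{1/2}$. By \eqref{tang},
\begin{align*}
\nabla^2\tilde u(w,w)&=\Psi_s\nabla^2u(w,w)+c_1\Psi_{zz}(w,w)+\frac{2\dot u}\alpha\langle\Psi_{zs},w\rangle+\frac{\dot u^2}{c_1\alpha^2}\Psi_{ss}\\
&\ge(c/4-Cc_1)\Theta^2.
\end{align*}
Fixing $c_1$ small proves \eqref{strict}. The first and second derivatives of $\Psi$ are bounded, so also $|\nabla\tilde u|\le C$ and $|\nabla^2\tilde u|\le C\alpha^{-2}$.

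Define $f(p_k+\Sigma_kz):=h(p_k)+K_k\tilde u(z)$ on each $\Omega_k$, and $f:=h$ outside the cells. Then $f(p_k)=h(p_k)$ and $\Sigma_k\nabla f(p_k)=K_k\omega_kn_k$. By \eqref{nk}, $\nabla f(p_k)=p_k-p_{k+1}$. Now \eqref{val} gives \eqref{gd} and $|\nabla f(p_k)|\asymp b_k$.

\emph{Step 5: regularity and quasi-convexity.} On $\Omega_k$ we have $|f-h|\le Cr_k^2\le C\delta_kh$. So $f$ is continuous, vanishes on $Z$, and is positive and $C^2$ off $Z$. Put $\rho:=\tau^{\mu+2\epsilon}$. By \eqref{hb}, the bounds on $\tilde u$, and \eqref{par},
$$|\nabla f|\le C\tau^{2\lambda-\mu}\le C\rho^\nu,\qquad|\nabla^2f|\le C\tau^{2\lambda-2\mu-2\epsilon}\le C\rho^{\nu-1}\qquad(0<\tau\le1).$$
In particular $f$ is $C^1$. The bound on $\nabla\tau$ shows that $\rho$ is Lipschitz on the convex neighborhood $\{\tau\le1\}$ of $Z$. Let $p\ne q$ lie in this set. If $|p-q|\le c\rho(p)$ with $c$ small, then $\rho\ge\rho(p)/2$ on $[p,q]$ and we use the Hessian bound. Otherwise $\rho(p),\rho(q)\le C|p-q|$ and we use the gradient bound. In both cases $|\nabla f(p)-\nabla f(q)|\le C|p-q|^\nu$.

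Finally, suppose that the maximum of $f$ on a segment with direction $w$ exceeds both endpoint values, and let $p$ be the first maximizer. Then $p\notin Z$, $\langle\nabla f(p),w\rangle=0$ and $\nabla^2f(p)(w,w)\le0$. By \eqref{strict}, $p$ lies in no cell, so $f=h$ near $p$. The segment is then tangent at $p$ to the graph of the concave function $\Gamma(\tau(p),\cdot)$. Hence $\tau\ge\tau(p)$ on the segment, and so $f\ge f(p)$ on it near $p$. This contradicts the choice of $p$. Thus $f$ is quasi-convex.
\end{proof}

\begin{remark}
The same examples show that the exponent $\theta^*$ in \eqref{err} cannot be increased. Given $q>\theta^*$, choose $\theta'\in(1,\theta)$ with $\theta'/(\theta'-1)<q$. Take an example with $|\nabla f(p_k)|\asymp(k+1)^{-1/\theta'}$ from Theorem \ref{ex0} or \ref{exnu}. Add a variable on which $f$ does not depend, and append to $v_k$ the component
$$\pm\sqrt\sigma\,(k+1)^{1/\theta'-1}|\nabla f(p_k)|.$$
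Then $v_k\in D_\sigma(p_k)$, \eqref{arm} still holds, and $\sum_k\varepsilon_k^q<\infty$. The new components have size of order $1/(k+1)$. Their signs can therefore be chosen so that the iterates stay bounded and do not converge.
\end{remark}

\end{document}
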